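# The Maximal Computational Efficiency Index for Large Nonlinear Systems and an Asymptotically Optimal Newton-Type Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The computational efficiency index of an iterative method for $m$ nonlinear equations is $\rho^{1/C}$, where $\rho$ is the local order and the cost $C$ charges $\mu$ for each scalar function value and $1$ for each multiplication or division. We determine the asymptotics of the largest index among all methods built from exact rational operations, comparisons, and evaluations of the whole function or the whole Jacobian. For fixed $\mu$ and $m\to\infty$, its logarithm is $(\tfrac12+o(1))\log m/(\mu m^2)$, half of what is possible when arithmetic is free. We also treat growing $\mu$. The optimum is attained asymptotically by a derivative-free method which, for fixed $\mu$, has order $m^{1/2-o(1)}$ and uses $(1+o(1))m$ evaluations and $o(m^2)$ multiplications and divisions per iteration. It applies directly when the Jacobian at the solution lies outside an algebraic hypersurface, and at every simple zero after a permutation and scaling chosen once.

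**Keywords:** nonlinear systems; Newton-type method; computational efficiency index; block Hankel matrix; optimality

**MSC:** 65H10; 65Y20; 68Q17

## 1. Introduction

Let $F:\Omega\subset\mathbb R^m\to\mathbb R^m$ be a smooth map with a simple zero $\alpha$, so that $F(\alpha)=0$ and $J=F'(\alpha)$ is nonsingular. The basic way to compute $\alpha$ is Newton's method (NM):

$$x^{(k+1)}=x^{(k)}-F'(x^{(k)})^{-1}F(x^{(k)}).\tag{1}$$

Its order is two. Each step takes $m^2+m$ scalar evaluations and an LU decomposition, which needs $(m^3-m)/3$ multiplications and divisions. Competing methods are ranked by the computational efficiency index [1,2]:

$$CEI=\rho^{1/C},\qquad C=a(m)\mu+p(m).\tag{2}$$

Here $\rho$ is the order, $a(m)$ is the number of scalar evaluations per iteration, $\mu>0$ is the price of one of them, and $p(m)$ is the number of multiplications and divisions.

The index can be raised by using one decomposition several times. Shamanskii's method (SM) [3] has order $\rho$:

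$$y_1=x^{(k)},\qquad y_{l+1}=y_l-F'(x^{(k)})^{-1}F(y_l),\qquad x^{(k+1)}=y_\rho.\tag{3}$$

Amat et al. [4] maximized the efficiency within a family of this kind. Wang and Li [1] added a step to the fourth-order method CM4 of Cordero et al. [5] and obtained the sixth-order method M6:

$$\begin{cases}y=x^{(k)}-\Gamma F(x^{(k)}),\qquad \Gamma=F'(x^{(k)})^{-1},\\ z=y-(2I-\Gamma F'(y))\Gamma F(y),\\ x^{(k+1)}=z-(2I-\Gamma F'(y))\Gamma F(z).\end{cases}\tag{4}$$

It uses one decomposition and five linear solves. Their paper closes with the general aim of reaching the highest order at the lowest cost. New schemes are still compared pair by pair [6], which leaves open how large the index (2) can be.

For fixed $\mu$, all the methods above have $\log CEI=O(m^{-3}\log m)$. Fast matrix multiplication lowers the exponent $3$, to $9/4+\varepsilon$ with the bound announced in [7]. Extrapolation gives quadratic convergence from $O(m)$ values of $F$ [8,9]. So does a Jacobian-free Newton–Krylov iteration [10], which with short recurrences and no breakdown takes $O(m^2)$ operations. The resulting size $m^{-2}$ of $\log CEI$ is the best that we can extract from the literature.

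Existing optimality results answer other questions. Kung and Traub [11] included arithmetic for scalar iterations with two evaluations. Brent [12] compared methods for systems with arithmetic ignored. The recent proofs of the Kung–Traub and Cordero–Torregrosa conjectures [13,14] count only evaluations, and the bounds for linear systems in [15] count only matrix–vector products.

Our purpose is to find the supremum $CEI^*(\mu,m)$ of (2) over the methods defined in Section 3. They use exact rational operations, comparisons and whole values of $F$ and $F'$, and may choose once among finitely many formulas. We prove that, as $m\to\infty$ with $\mu$ bounded away from zero,

$$\log CEI^*(\mu,m)=\frac{\log Q+O(\log\log m)}{\mu m^2},\qquad Q=\min\{m,\sqrt{\mu m}\}.\tag{5}$$

For fixed $\mu$, this exceeds the value for M6 by a factor of order $m\log m$. The upper bound assumes nothing about how linear systems are solved, so no future algorithm for matrix multiplication can overcome it.

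The construction borrows from exact linear algebra. The factorization of the inverse and the proof of Lemma 1 follow Eberly et al. [16], who used them for repeated solves in $p$-adic lifting. Unequal block sizes come from the block Wiedemann algorithm [17,18]. In the upper bound, perturbation by a polynomial vanishing at the evaluation points is classical [19]. The main new tool is Lemma 3, a trade-off between precomputed numbers and matrix–vector products. Its simplest case is a form of the dimension count for matrix rigidity [20].

Section 2 presents the method and its convergence. Section 3 computes its efficiency, and Section 4 proves its optimality. Section 5 works through an example, and Section 6 concludes.

## 2. The New Method and Analysis of Convergence

Fix integers $1\le s\le r\le m$ and $\rho\ge2$, and put

$$n_r=\lceil m/r\rceil,\qquad n_s=\lceil m/s\rceil,\qquad \nu=n_r+n_s-1.$$

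Let $U_s$ be the $m\times s$ matrix whose $(i,j)$ entry is $1$ if $i\equiv j\pmod s$ and $0$ otherwise. Products with $U_s$ and $U_s^T$ need no multiplications. For an $m\times m$ matrix $B$, let $K_s(B)$ consist of the first $m$ columns of $[U_s,BU_s,B^2U_s,\dots]$, and define

$$H(B)=K_r(B^T)^T\,B\,K_s(B).$$

This is the leading $m\times m$ part of the block Hankel matrix $(U_r^TB^{i+j+1}U_s)$, where $0\le i<n_r$ and $0\le j<n_s$. If it is nonsingular, then

$$B^{-1}=K_s(B)\,H(B)^{-1}K_r(B^T)^T.\tag{6}$$

Let $P$ be a permutation matrix, and let $D$ be a diagonal matrix with entries in $\{1,\dots,m^3\}$. We call $(P,D)$ *admissible* for $J$ if $H(DPJD)$ is nonsingular.

One iteration starts from $x=x^{(k)}$ and $h=\|F(x)\|_\infty$. If $h=0$, it returns $x$. Otherwise, put

$$\Delta(v)=DP\,[F(x+Dv)-F(x)],$$

and compute, column by column,

$$Y_0=hU_s,\qquad Y_l=\Delta(Y_{l-1}),\quad 1\le l\le\nu.\tag{7}$$

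Let $\widetilde H$ be the leading $m\times m$ part of $(U_r^TY_{i+j+1})$. For a vector $b$, define $Z(b)$ by

$$\begin{cases}b_0=b,\quad b_i=\Delta(b_{i-1}),\quad 1\le i<n_r,\\ \varphi=\text{the first } m \text{ entries of }(U_r^Tb_0;\dots;U_r^Tb_{n_r-1}),\\ \widetilde H\xi=h\varphi,\\ z_{n_s-1}=U_s\xi_{n_s-1},\quad z_j=U_s\xi_j+\Delta(z_{j+1}),\quad j=n_s-2,\dots,0,\\ Z(b)=z_0,\end{cases}\tag{8}$$

where $\xi$ is padded with zeros and cut into pieces $\xi_0,\dots,\xi_{n_s-1}\in\mathbb R^s$. The new iteration is

$$\begin{cases}y_1=x^{(k)},\\ y_{l+1}=y_l-D\,Z(DPF(y_l)),\quad 1\le l<\rho,\\ x^{(k+1)}=y_\rho.\end{cases}\tag{9}$$

We call (7)–(9) the block Hankel method (BHM).

**Theorem 1.** *Let $F'$ be Lipschitz continuous near a simple zero $\alpha$, and let $(P,D)$ be admissible for $J=F'(\alpha)$. If $x^{(0)}$ is close enough to $\alpha$, then BHM is well defined, converges to $\alpha$, and satisfies $\|x^{(k+1)}-\alpha\|=O(\|x^{(k)}-\alpha\|^\rho)$.*

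**Proof.** Put $B=DPJD$ and $e=\|x-\alpha\|>0$. In this proof, constants may depend on $F$, $m$ and the parameters of the method. For small $e$ we have $0<h=O(e)$. The Lipschitz condition gives

$$\Delta(v)=Bv+O(e\|v\|)\qquad\text{whenever }\|v\|=O(e).\tag{10}$$

By induction, $Y_l=h(B^lU_s+O(e))$. Hence $\widetilde H=h(H(B)+O(e))$ is nonsingular, and $h\widetilde H^{-1}=H(B)^{-1}+O(e)$.

Let $\|b\|=O(e)$. Applying (10) throughout (8), we obtain

$$\varphi=K_r(B^T)^Tb+O(e\|b\|),\quad \xi=H(B)^{-1}\varphi+O(e\|b\|),\quad z_0=K_s(B)\xi+O(e\|b\|).$$

By (6), $Z(b)=B^{-1}b+O(e\|b\|)$. Also, $DB^{-1}DP=J^{-1}$. Thus, if $\|y_l-\alpha\|=O(e)$, then

$$y_{l+1}-\alpha=y_l-\alpha-J^{-1}F(y_l)+O(e\|F(y_l)\|)=O(e\|y_l-\alpha\|).$$

Induction gives $\|y_l-\alpha\|=O(e^l)$. The case $l=\rho$ is the claimed estimate, and it implies local convergence. ∎

**Lemma 1.** *Let $m\ge5$, and let $P$ be such that all leading principal minors of $PJ$ are nonzero. Then $(P,D)$ is admissible for all but a fraction at most $4/m$ of the matrices $D$. In particular, every nonsingular $J$ has an admissible pair, and $(I,I)$ is admissible for all $J$ outside an algebraic hypersurface.*

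**Proof.** Let $A$ have order $n$ and nonzero leading principal minors. We show by induction on $n$ that $\det K_s(DAD)$, formed in dimension $n$, is a nonzero polynomial in the diagonal of $D$.

For $n\le s$, the matrix $K_s(DAD)$ is the identity. For $n>s$, set the last $s$ diagonal entries of $D$ to zero. Then $DAD=\operatorname{diag}(B',0)$, where $B'=D'A'D'$ has order $n-s$, and

$$K_s(DAD)=\begin{pmatrix}*&B'K_s(B')\\ \Pi&0\end{pmatrix}$$

with a permutation matrix $\Pi$. Its determinant is nonzero by induction.

Apply this to $PJ$ with block size $s$ and to $(PJ)^T$ with block size $r$. It follows that $\det H(DPJD)$ is a nonzero polynomial in $D$, of degree at most $2\nu m<4m^2$. By the Schwartz–Zippel lemma [21], it vanishes on at most a fraction $4m^2/m^3$ of the grid.

A suitable $P$ exists for every nonsingular $J$, by row pivoting. Finally, we have shown that $B\mapsto\det H(B)$ is a nonzero polynomial, which gives the last claim. ∎

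The pair is chosen once for the whole run. If $x^{(0)}$ is close to $\alpha$, any pair maximizing $|\det H(DPF'(x^{(0)})D)|$ is admissible, by continuity. A cheaper choice is to take $P$ from partial pivoting on $F'(x^{(0)})$ and $D$ at random.

## 3. Computational Efficiency

We first specify the competitors. A *formula* is a finite branching program that maps $x\in\mathbb R^m$ to a point $\Phi(x)$. It may use the following operations:

- real constants, additions, subtractions and comparisons, at no cost;
- multiplications and divisions, at cost $1$;
- evaluation of $F$ at any computed point, at cost $\mu m$;
- evaluation of $F'$ at any computed point, at cost $\mu m^2$.

Its cost is the largest total along a branch. These are the prices of [1]. The divided differences used there are included, since they are formed from values of $F$. A formula has *order $\rho$ at $\alpha$* if it is defined for all $x\ne\alpha$ near $\alpha$ and $\|\Phi(x)-\alpha\|=O(\|x-\alpha\|^\rho)$.

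A *method* of order $\rho>1$ and cost $C$ is a finite list of formulas of cost at most $C$ such that, at each simple zero of each $C^\infty$ map, one of them has order $\rho$. The formula is selected before the iteration begins, so the selection is not part of the cost per iteration. The lists for (1), (3) and (4) have one member, and the list for BHM is indexed by $(P,D)$. We write $CEI^*(\mu,m)$ for the supremum of $\rho^{1/C}$ over all methods. Logarithms are natural.

We need the following result of Morf and of Bitmead and Anderson [22,23]; see also [24, Chapter 5]. Let $S$ be the lower shift matrix. Suppose that $A$ is a real nonsingular $m\times m$ matrix and that $A-SAS^T$ is given as a sum of $\ell$ matrices of rank one, in factored form. Then, after $O(\ell^2m\log^2m)$ operations, each system $A\xi=\varphi$ can be solved in $O(\ell m\log m)$ operations. The usual condition on leading minors is met by working with $A^TA$.

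**Theorem 2.** *One iteration of BHM can be carried out with*

$$a(m)=m\nu(s+\rho-1),\qquad p(m)=O(r^2m\log^2m+\rho rm\log m).\tag{11}$$

*Fix $\mu_0>0$. For $\mu\ge\mu_0$ and large $m$, let $Q=\min\{m,\sqrt{\mu m}\}$ and choose*

$$r=\lfloor Q/\log^2m\rfloor,\qquad s=\lfloor Q/\log^3m\rfloor,\qquad \rho=\lfloor Q/\log^4m\rfloor.\tag{12}$$

*Then, uniformly in $\mu$,*

$$C=\mu m^2\Big(1+O\Big(\frac1{\log m}\Big)\Big),\qquad \log CEI=\frac{\log Q-4\log\log m+O(1)}{\mu m^2}.$$

**Proof.** Step (7) evaluates $F$ at $s\nu$ points. Each of the $\rho-1$ corrections takes $1+(n_r-1)+(n_s-1)=\nu$ evaluations, the value $F(x)$ being counted in the first. This gives $a(m)$.

A product with an entry of $D$ is done by $O(\log m)$ additions, through repeated doubling. Thus multiplications and divisions occur only in forming $h\varphi$ and in solving with $\widetilde H$.

Group the rows of $\widetilde H$ by their residues modulo $r$ and the columns by their residues modulo $s$, and reverse the order within each group of columns. The result $A$ is an $r\times s$ array of Toeplitz blocks. Hence $A-SAS^T$ vanishes outside $r$ rows and $s$ columns. The quoted result applies with $\ell=r+s\le2r$ and gives $p(m)$.

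With the choice (12),

$$m\le\nu(s+\rho-1)\le m\Big(1+\frac sr+\frac sm\Big)\Big(1+\frac\rho s\Big)=m\Big(1+O\Big(\frac1{\log m}\Big)\Big),$$

and $p(m)=O(Q^2m/\log^2m)=O(\mu m^2/\log^2m)$. The last two claims follow. ∎

Table 1 compares the methods. The operation counts in its first three rows are from [1].

**Table 1.** Cost and efficiency for fixed $\mu$ as $m\to\infty$.

| Method | Order | $a(m)$ | $p(m)$ | $\log CEI\sim$ |
|---|---|---|---|---|
| NM | $2$ | $m(m+1)$ | $(m^3-m)/3+m^2$ | $3\log2/m^3$ |
| CM4 | $4$ | $2m(m+1)$ | $(m^3-m)/3+4m^2+m$ | $3\log4/m^3$ |
| M6 | $6$ | $m(2m+3)$ | $(m^3-m)/3+7m^2+2m$ | $3\log6/m^3$ |
| SM, best $\rho$ | $\rho$ | $m(m+\rho-1)$ | $(m^3-m)/3+(\rho-1)m^2$ | $3\log m/m^3$ |
| BHM with (12) | $m^{1/2-o(1)}$ | $(1+o(1))m^2$ | $o(m^2)$ | $\log m/(2\mu m^2)$ |

The gain does not depend on additions being free. If products with $D$ are performed directly, then for fixed $\mu$ an iteration with the parameters (12) takes $O(m^2)$ operations of all kinds.

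## 4. Maximal Computational Efficiency

For the upper bound, a formula need only perform well on sufficiently many polynomial systems. Consider

$$F(X)=\sum_{1\le|\gamma|\le N}f_\gamma(X-\alpha)^\gamma,\qquad x^{(0)}=\alpha+tu,\tag{13}$$

with parameter vector $\theta=(\alpha,u,(f_\gamma))$. A set of parameters is *Zariski dense* if no nonzero polynomial vanishes on it. If such a set is split into finitely many parts, one part is still Zariski dense.

**Theorem 3.** *Let $m\ge5$, $\mu>0$ and $\rho>1$. Let $\Phi$ be a formula of cost at most $C$, and let $N\ge1+2C/(\mu m)$. Suppose that, for a Zariski dense set of real parameters in (13), $\Phi(x^{(0)})$ is defined for all small $t>0$ and $\|\Phi(x^{(0)})-\alpha\|=O(t^\rho)$. Let the integers $d\ge1$ and $q\ge2$ satisfy*

$$(d,q)=(1,m-1)\qquad\text{or}\qquad d\big(q+10\sqrt{(\mu+1)m}\big)<m.\tag{14}$$

*Then*

$$\log\rho\le\Big(1+\frac1m\Big)\frac{C\log q}{\mu md(q-1)}.\tag{15}$$

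The idea is that each new gain in accuracy requires solving a new linear system with $J$. A stretch of computation containing $d$ evaluations and about $\mu md$ multiplications can bring only $O((\mu+1)md)$ precomputed numbers to bear on that system. We show that these are too few unless $(\mu+1)md^2$ is at least of order $m^2$.

### 4.1. Ranks up to Small Terms

Regard the entries of $\theta$ as indeterminates. They include the entries of $J=F'(\alpha)$. Let $\mathbb K=\mathbb R(\theta)(t)$, and let $v(f)$ be the order of $f\in\mathbb K$ at $t=0$. Further indeterminates may be adjoined to $\theta$ when needed.

A scalar, vector or matrix is *bounded* if all its entries have $v\ge0$, and *small* if they all have $v\ge1$. A square matrix is *unimodular* if it and its inverse are bounded. For example, $J$ is unimodular. Define

$$\operatorname{rk}^*M=\min\{\operatorname{rank}(M-M_0):M_0\text{ small}\},$$

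and, for an $m\times m$ matrix, $\operatorname{def}M=m-\operatorname{rk}^*M$.

**Lemma 2.**

1. *The quantity $\operatorname{rk}^*$ is additive over the blocks of a block diagonal matrix, and is unchanged when indeterminates are adjoined.*
2. *If $\operatorname{def}M=\kappa$, there are bounded matrices $\Lambda$ and $R$, of sizes $\kappa\times m$ and $m\times\kappa$, such that $\Lambda M$ and $MR$ are small. They can be chosen so that, for every $m\times m$ matrix $M'$, both $\operatorname{rk}^*(\Lambda M')$ and $\operatorname{rk}^*(M'R)$ are at least $\kappa-\operatorname{def}M'$, also after indeterminates are adjoined.*
3. *If $M$ sends all bounded vectors of a subspace of codimension at most $T$ to small vectors, then $\operatorname{rk}^*M\le T$.*
4. *If $z$ is not the sum of a vector in a subspace $V$ and a small vector, there is a bounded $y$ with $y^TV=0$ and $y^Tz=1$.*

**Proof.** Unimodular factors do not change $\operatorname{rk}^*$. Elimination with a pivot of least order makes any matrix diagonal by such factors (the Smith form). For a diagonal matrix, $\operatorname{rk}^*$ is the number of entries that are not small, since their submatrix stays nonsingular under small perturbations. This proves 1.

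For 2, take the rows and columns of the diagonalizing factors that correspond to the small diagonal entries. The inequalities hold because deleting a row or column lowers $\operatorname{rk}^*$ by at most one.

For 3 and 4, a unimodular change of coordinates turns the subspace into a coordinate subspace. In 3, all but at most $T$ columns of $M$ are then small. In 4, some coordinate of $z$ outside the subspace is not small, so its reciprocal is bounded. ∎

Call a derivation $\partial$ of $\mathbb K$ *bounded* if it vanishes on $\mathbb R(t)$ and $v(\partial f)\ge v(f)$ for all $f$. Assigning bounded values to the derivatives of the entries of $\theta$ always defines such a derivation. The inequality is clear for polynomials and extends by the quotient rule.

For $E\in\mathbb K^{m\times m}$, put $\partial_E=\sum_{i,j}E_{ij}\,\partial/\partial J_{ij}$. This derivation is bounded when $E$ is. For fixed $f$, the condition $\partial_Ef=0$ is one linear equation on $E$.

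### 4.2. Approximating the Inverse with Few Products

Let $W$ be a subspace of $\mathbb K^{m\times m}$. A *$W$-chain of length $n\ge1$* is a family of $m\times m$ matrices $G_{ij}$, $0\le j<i\le n$, such that

$$\partial_EG_{ij}=\sum_{j<l<i}G_{il}\,E\,G_{lj}\qquad\text{for all }E\in W.\tag{16}$$

Its *output* is $G_{n0}$. A chain of length $0$ has output $0$. Chains describe linear computations with $n-1$ products by $J$ whose other coefficients are constant in the directions $W$. The matrices $G_{ij}$ need not be bounded.

Suppose that scalars $c_j$ satisfy $\partial_Ec_j=0$ for all $E$ in a subspace $W'\subset W$. Then

$$\sum_{j=1}^{k}c_jG_{j0}\quad(0\le k\le n),\qquad\qquad\sum_{j=k+1}^{n-1}c_jG_{nj}\quad(0\le k<n)\tag{17}$$

are outputs of $W'$-chains of lengths $k$ and $n-1-k$, respectively. For the first, keep the indices $0,\dots,k$ and replace $G_{kl}$ by $\sum_{l<j\le k}c_jG_{jl}$. For the second, keep the indices $k+1,\dots,n$ and replace $G_{i,k+1}$ by $\sum_{k<j<i}c_jG_{ij}$. In both cases (16) is preserved by linearity.

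**Lemma 3.** *If $G$ is the output of a $W$-chain of length $n$ and $\operatorname{codim}W+n\le T$, then*

$$\operatorname{def}(J^{-1}-G)\le7\sqrt{Tn}.$$

**Proof.** We use induction on $n$, for all fields $\mathbb K$ of the above form at once. The case $n=0$ is clear.

Let $n\ge1$, $k=\lfloor(n-1)/2\rfloor$ and $\kappa_0=7\sqrt{Tn/2}$. Each sum in (17) has some number $n'\le n/2$ of terms. For arbitrary scalars $c_j$, the equations $\partial_Ec_j=0$ cut out a subspace $W'\subset W$ with $\operatorname{codim}W'+n'\le\operatorname{codim}W+2n'\le T$. The induction hypothesis therefore gives

$$\operatorname{def}\Big(J^{-1}-\sum_{j=1}^{k}c_jG_{j0}\Big)\le\kappa_0,\qquad \operatorname{def}\Big(J^{-1}-\sum_{j=k+1}^{n-1}c_jG_{nj}\Big)\le\kappa_0\tag{18}$$

for all $c_j$. This remains true when indeterminates are adjoined and $W$ is replaced by its span over the larger field, because (16) is linear in $E$.

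Put $M=J^{-1}-G_{n0}$ and $\kappa=\operatorname{def}M$, and take $\Lambda,R$ from Lemma 2. Let $L=\lceil\sqrt{T/n}\rceil\le2\sqrt{T/n}$. Adjoin $L$ vectors $\beta_1,\dots,\beta_L$, each consisting of $\kappa$ new indeterminates, and put $b_l=R\beta_l$. Define

$$\Psi(E)=J^{-1}EJ^{-1}+\sum_{j=1}^{n-1}G_{nj}EG_{j0}.$$

For $E\in W$ we have $\Psi(E)=-\partial_EM$. The identity $\Lambda(\partial_EM)R=\partial_E(\Lambda M)R-(\partial_E\Lambda)MR$ shows that

$$\Lambda\Psi(E)R\ \text{ is small for every bounded }E\in W.\tag{19}$$

Let $V_l'$ be spanned by the vectors $J^{-1}b_i$ and $G_{j0}b_i$ with $i\ne l$ and $1\le j<n$. Put

$$V_l=V_l'+\operatorname{span}\{G_{j0}b_l:1\le j\le k\}.$$

Then $\dim V_l\le Ln$. There are two cases.

*Case 1: for some $l$, the vector $J^{-1}b_l$ lies in $V_l$ up to a small vector.* Write

$$\Big(J^{-1}-\sum_{j=1}^kc_jG_{j0}\Big)R\beta_l=z+\eta,\qquad z\in V_l',\quad\eta\text{ small}.$$

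Differentiate with respect to each entry of $\beta_l$. The generators of $V_l'$ do not depend on $\beta_l$, so the derivatives of $z$ lie in $V_l'$. The terms containing derivatives of the $c_j$ lie in $V_l$, and the derivatives of $\eta$ are small. Hence every column of $(J^{-1}-\sum_{j\le k}c_jG_{j0})R$ lies in $V_l$ up to a small vector. By Lemma 2(2) and (18),

$$\kappa-\kappa_0\le Ln\le2\sqrt{Tn}.$$

*Case 2: there is no such $l$.* Lemma 2(4) gives bounded vectors $y_l$ with $y_l^TV_l=0$ and $y_l^TJ^{-1}b_l=1$. For $w=(w_1,\dots,w_L)\in(\mathbb K^m)^L$, put $E(w)=\sum_lw_ly_l^T$. The orthogonality relations give

$$\Lambda\Psi(E(w))b_l=\Lambda\Big(J^{-1}+\sum_{j=k+1}^{n-1}(y_l^TG_{j0}b_l)\,G_{nj}\Big)w_l.$$

Thus the linear map $w\mapsto(\Lambda\Psi(E(w))b_l)_{l\le L}$ is block diagonal. By (18) and Lemma 2(1,2), its $\operatorname{rk}^*$ is at least $L(\kappa-\kappa_0)$.

The condition $E(w)\in W$ defines a subspace of codimension at most $T$. By (19), the map sends the bounded vectors of this subspace to small vectors. Lemma 2(3) now yields $\kappa-\kappa_0\le T/L\le\sqrt{Tn}$.

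In both cases, $\kappa\le(7/\sqrt2+2)\sqrt{Tn}\le7\sqrt{Tn}$. ∎

### 4.3. Short Segments of a Computation

Let $F$ and $x^{(0)}$ be given by (13) over $\mathbb K$. A *run* is a finite computation in $\mathbb K$ without branching that starts from the coordinates of $x^{(0)}$. It consists of evaluations of $F$, multiplications and divisions, priced as before, and free affine combinations with coefficients in $\mathbb R(t)$. The points at which $F$ is evaluated are its *nodes*.

**Lemma 4.** *Let $g$ be a scalar polynomial of degree at most $N$ with bounded coefficients and $g(x^{(0)})=0$. There are bounded derivations $\delta_1,\dots,\delta_m$ such that, with $\delta z=(\delta_1z,\dots,\delta_mz)$,*

$$\delta x^{(0)}=0,\qquad\delta\alpha=-g(\alpha)J^{-1},\qquad\delta(F(z))=F'(z)\,\delta z+g(z)I\quad(z\in\mathbb K^m).\tag{20}$$

*If $g$ vanishes at all nodes of an initial part of a run, these derivations annihilate every value computed in that part.*

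**Proof.** The number $g(\alpha)=g(\alpha)-g(x^{(0)})$ is small. Let $e_i$ be the $i$th unit vector and $w=-g(\alpha)J^{-1}e_i$. Set $\delta_i\alpha=w$ and $\delta_iu=-w/t$, both of which are bounded.

The polynomial $g(X)e_i+F'(X)w$ has bounded coefficients and degree at most $N$, and it vanishes at $\alpha$. Let $\delta_if_\gamma$ be its coefficient of $(X-\alpha)^\gamma$. Then

$$\delta_i(F(z))=g(z)e_i+F'(z)w+F'(z)(\delta_iz-w),$$

which proves (20). The last claim follows by induction along the run. ∎

**Lemma 5.** *Let $m\ge5$. Consider a segment of a run with nodes $x_1,\dots,x_n$, where $n\le d$, and with at most $\lceil\mu md\rceil$ multiplications and divisions. Put $\kappa=0$ if $d=1$, and $\kappa=10d\sqrt{(\mu+1)m}$ otherwise.*

*Let $g$ be as in Lemma 4, vanish at all earlier nodes, and satisfy $g(\alpha)\ne0$. Let $V$ be spanned by the vectors $z-x^{(0)}$, where $z$ ranges over $x_1,\dots,x_n$ and some of the earlier nodes. If $\dim V<m-\kappa$, there is a bounded vector $y$ with*

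$$y^TV=0,\qquad y^T(\alpha-x^{(0)})=g(\alpha).$$

**Proof.** Suppose that there is none. By Lemma 2(4), applied to $(\alpha-x^{(0)})/g(\alpha)$, we can write

$$\alpha-x^{(0)}=-g(\alpha)\Big[\sum_{i=1}^nc_i(x_i-x^{(0)})+\sum_zc_z'(z-x^{(0)})+\eta\Big],$$

where $z$ ranges over the chosen earlier nodes and $\eta$ is small. Apply the derivations of Lemma 4, which annihilate $x^{(0)}$ and each $z$, and divide by $-g(\alpha)$. The matrix $\delta(g(\alpha)\eta)/g(\alpha)$ is small. With $X_i=\delta x_i$, all columns of $J^{-1}-\sum c_iX_i$ therefore lie in $V$ up to small vectors. Hence

$$\operatorname{def}\Big(J^{-1}-\sum_{i=1}^nc_iX_i\Big)\ge m-\dim V>\kappa.\tag{21}$$

The first node of the segment is computed from earlier values, so $X_1=0$. Thus (21) is impossible for $n\le1$, and we may assume $d\ge n\ge2$.

Put $J_j=F'(x_j)$. Differentiating the segment step by step and using (20), we get

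$$X_i=\sum_{1\le j<i}A_{ij}\,\delta(F(x_j))=A_{i0}+\sum_{1\le j<i}A_{ij}J_jX_j,\qquad A_{i0}=\sum_{1\le j<i}g(x_j)A_{ij}.$$

For $j\ge1$, the entries of $A_{ij}$ are rational functions, over $\mathbb R(t)$, of the operands of the multiplications and divisions in the segment.

Let $W$ consist of all $E$ for which $\partial_E$ annihilates these operands, the coordinates of the $x_i$, the numbers $g(x_i)$ and the numbers $c_i$. Since $m\ge5$,

$$\operatorname{codim}W+n\le2\lceil\mu md\rceil+(m+3)d\le2(\mu+1)md.$$

For $E\in W$ we have $\partial_EA_{ij}=0$. We also have $\partial_EJ_j=E$, because the coefficients of $F'(X)-J$ do not involve $J$.

Let $\mathcal A=(A_{ij})_{0\le i,j\le n}$ be strictly block lower triangular, and let $\mathcal J=\operatorname{diag}(J,J_1,\dots,J_n)$. The matrix $\mathcal G=(I-\mathcal A\mathcal J)^{-1}\mathcal A$ is strictly block lower triangular, and

$$\partial_E\mathcal G=\mathcal G\operatorname{diag}(E,\dots,E)\,\mathcal G\qquad(E\in W).$$

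Its blocks thus form a $W$-chain. The relation $\mathcal G=\mathcal A+\mathcal A\mathcal J\mathcal G$ shows that $G_{i0}=X_i$. By (17), $\sum c_iX_i$ is the output of a $W$-chain of length $n$. Lemma 3 bounds the left side of (21) by $7d\sqrt{2(\mu+1)m}\le\kappa$, a contradiction. ∎

### 4.4. The Upper Bound and the Optimal Index

**Proof of Theorem 3.** *Step 1: passage to $\mathbb K$.* For each parameter in the given set, some branch of $\Phi$ is followed along a sequence $t\to0^+$. There are finitely many branches, so one of them serves a Zariski dense set $\Theta$. Execute this branch in $\mathbb K$, ignoring the comparisons.

Each nonzero element of $\mathbb K$ has the form $t^jA(\theta,t)/B(\theta,t)$, with polynomials satisfying $A(\theta,0)B(\theta,0)\not\equiv0$. Given finitely many such elements, there is a point of $\Theta$ at which none of these products vanishes. At that point, and for small $t$ in its sequence, the real computation is the specialization of the computation in $\mathbb K$.

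A first division by zero in $\mathbb K$ would therefore be a real division by zero, so none occurs. In the same way, the assumed error estimate shows that the result $x^+\in\mathbb K^m$ satisfies

$$v(x_i^+-\alpha_i)\ge\rho,\qquad1\le i\le m.\tag{22}$$

Now replace each Jacobian $F'(z)$ by the matrix with columns $t^{-\ell}(F(z+t^\ell e_i)-F(z))$. As $\ell\to\infty$, every computed value converges $t$-adically to its former value. For large $\ell$, all divisors remain nonzero and (22) still holds. We obtain a run of cost at most $(1+1/m)C$.

*Step 2: segments.* End a segment as soon as it contains $d$ evaluations or $\lceil\mu md\rceil$ multiplications and divisions. Every segment except the last costs at least $\mu md$. The number $n$ of segments thus satisfies

$$n-1\le\Big(1+\frac1m\Big)\frac C{\mu md},\tag{23}$$

and in particular $n\le N$.

*Step 3: vanishing polynomials.* For $0\le j\le n$, we construct a polynomial $g_j$ with bounded coefficients, degree at most $\max\{1,j\}$ and $g_j(\alpha)\ne0$, which vanishes at $x^{(0)}$ and at the nodes of the first $j$ segments. Let $g_0(X)$ be the first coordinate of $X-x^{(0)}$.

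For $j\ge1$, let $V$ be spanned by the vectors $z-x^{(0)}$, where $z$ is a node of a segment with index in $(j-q,j]$. Then $\dim V\le qd<m-\kappa$ by (14). Apply Lemma 5 to segment $j$ with $g=g_{j-1}$, and use the resulting vector $y$ to define

$$g_j(X)=\begin{cases}y^T(X-x^{(0)}),&j\le q,\\ y^T(X-x^{(0)})\;g_{j-q}(X),&j>q.\end{cases}$$

This polynomial has the required properties. The orders $v_j=v(g_j(\alpha))$ satisfy

$$v_j=1\quad(j\le q),\qquad v_j=v_{j-1}+v_{j-q}\quad(j>q).$$

Put $\tau=q^{1/(q-1)}$. Then $\tau^q-\tau^{q-1}=q(\tau-1)\ge q\log q/(q-1)\ge1$. By induction, $v_j\le\tau^{j-1}$ for $j\ge1$.

*Step 4: the error.* Apply Lemma 4 with $g=g_n$. It gives $\delta x^+=0$, and so $\delta(x^+-\alpha)=g_n(\alpha)J^{-1}$. The derivations are bounded and $J$ is unimodular, so (22) implies $\rho\le v_n\le\tau^{n-1}$. Together with (23), this proves (15). ∎

**Theorem 4.** *Fix $\mu_0>0$. As $m\to\infty$, uniformly for $\mu\ge\mu_0$,*

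$$\mu m^2\log CEI^*(\mu,m)=\log\min\{m,\sqrt{\mu m}\}+O(\log\log m).$$

*The same estimate holds if the supremum is taken over single formulas that are required to have order $\rho$ only when $F'(\alpha)$ lies outside a proper algebraic set. If additions, subtractions and comparisons also cost $1$, then for fixed $\mu$ the logarithm of the maximal index is $\Theta(m^{-2}\log m)$.*

**Proof.** The lower bounds follow from Theorems 1 and 2, Lemma 1, and the observation after Table 1. For a single formula, take $P=D=I$.

For the upper bounds, fix $N$ as in Theorem 3. Under either definition, the finitely many formulas together have order $\rho$ on a Zariski dense set of the problems (13). One of them therefore satisfies the hypothesis of Theorem 3.

If $\mu\ge m/\log^4m$, take $(d,q)=(1,m-1)$. Then (15) gives

$$\mu m^2\,\frac{\log\rho}C\le\log m+o(1)\le\log Q+2\log\log m+o(1).$$

If $\mu<m/\log^4m$, put

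$$\sigma=10\sqrt{(\mu+1)m},\qquad q=\lceil\sigma\log m\rceil,\qquad d=\Big\lfloor\frac{m-1}{q+\sigma}\Big\rfloor.$$

Here $q=O(m/\log m)$. For large $m$, we thus have $d\ge1$, condition (14) holds, and $d(q-1)=m(1-O(1/\log m))$. Hence

$$\mu m^2\,\frac{\log\rho}C\le\log q+O(1)=\log Q+\log\log m+O(1).$$

Charging for more operations can only lower the index. ∎

Theorem 4 measures the effect of arithmetic. Letting $\mu\to\infty$ in (15) with $d=1$ gives $\log\rho/a(m)\le(1+o(1))\log m/m^2$, and SM with $\rho=\lfloor m/\log m\rfloor$ attains this. With free arithmetic, the optimal $\log CEI$ would therefore be asymptotic to $\log m/(\mu m^2)$. Charging for multiplications and divisions reduces it by the factor $1/2$ when $\mu$ is fixed, and by $(1+c)/2$ when $\mu=m^c$ with $0\le c\le1$.

The bound also applies to iterations with memory, in the following sense. Suppose that, for every $k$, a fixed start-up followed by $k$ steps of cost $C$ gives an error $O(\|x^{(0)}-\alpha\|^{c\rho^k})$, where $c>0$ is fixed. These steps form one formula. Applying Theorem 3 and letting $k\to\infty$ gives (15) again.

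## 5. An Example

Consider the second test system of [1]:

$$F(x)=(x_2+x_3-e^{-x_1},\;x_1+x_3-e^{-x_2},\;x_1+x_2-e^{-x_3})^T.$$

All coordinates of its zero equal $\alpha_1\approx0.35173$. We have $J=bI+\mathbf 1\mathbf 1^T$, where $\mathbf 1=(1,1,1)^T$ and $b=2\alpha_1-1\approx-0.2965$.

Take $r=s=1$. The vector $U_1=\mathbf 1$ is an eigenvector of $J$, so $(I,I)$ is not admissible and scaling is needed. With $D=\operatorname{diag}(1,2,3)$, the matrix $B=DJD$ is symmetric and nonsingular, and

$$\det K_1(B)=24b(5b^2+15b+11)\ne0.$$

Hence $(I,D)$ is admissible. With $\rho=6$, BHM has order six and, like M6, solves five linear systems with one matrix. It takes $90$ scalar evaluations, against $27$ for M6. The advantage in Table 1 concerns large systems only.

## 6. Conclusions

We have determined the maximal computational efficiency index for large nonlinear systems, including the leading constant of its logarithm. For fixed $\mu$, the optimum is reached asymptotically by building one compressed inverse from about $m$ values of $F$ and using it for $m^{1/2-o(1)}$ corrections. No other organization of the linear algebra improves the leading term.

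The results concern local order in exact arithmetic, with $F$ treated as a black box at the price set by (2). We make no claim about the radius of convergence or the floating-point stability of BHM, whose Krylov matrices may be badly conditioned. Methods that evaluate different components of $F$ at different points, such as those of Brown and Brent [12], lie outside the model and are not covered by Theorem 4.

## References

1. Wang, X.; Li, Y. An efficient sixth-order Newton-type method for solving nonlinear systems. *Algorithms* **2017**, *10*, 45.
2. Grau-Sánchez, M.; Grau, À.; Noguera, M. On the computational efficiency index and some iterative methods for solving systems of nonlinear equations. *J. Comput. Appl. Math.* **2011**, *236*, 1259–1266.
3. Shamanskii, V.E. A modification of Newton's method. *Ukr. Math. J.* **1967**, *19*, 118–122.
4. Amat, S.; Busquier, S.; Grau, À.; Grau-Sánchez, M. Maximum efficiency for a family of Newton-like methods with frozen derivatives and some applications. *Appl. Math. Comput.* **2013**, *219*, 7954–7963.
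5. Cordero, A.; Martínez, E.; Torregrosa, J.R. Iterative methods of order four and five for systems of nonlinear equations. *J. Comput. Appl. Math.* **2009**, *231*, 541–551.
6. Cadenas, C.E.; Mendoza, Y.J. A new iterative three-point method for solving systems of nonlinear equations. arXiv:2601.15323, 2026.
7. OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
8. Gekeler, E. On the solution of systems of equations by the epsilon algorithm of Wynn. *Math. Comp.* **1972**, *26*, 427–436.
9. Le Ferrand, H. The quadratic convergence of the topological epsilon algorithm for systems of nonlinear equations. *Numer. Algorithms* **1992**, *3*, 273–283.
10. Knoll, D.A.; Keyes, D.E. Jacobian-free Newton–Krylov methods: A survey of approaches and applications. *J. Comput. Phys.* **2004**, *193*, 357–397.
11. Kung, H.T.; Traub, J.F. Optimal order and efficiency for iterations with two evaluations. *SIAM J. Numer. Anal.* **1976**, *13*, 84–99.
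12. Brent, R.P. Some efficient algorithms for solving systems of nonlinear equations. *SIAM J. Numer. Anal.* **1973**, *10*, 327–344.
13. Colbrook, M.J. Adversarial Wronskians: A proof of the Kung–Traub conjecture. arXiv:2610.40660, 2026.
14. Castro Marín, R.A. Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. arXiv:2611.08801, 2026.
15. Dereziński, M.; Epperly, E.N.; Meyer, R.A. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
16. Eberly, W.; Giesbrecht, M.; Giorgi, P.; Storjohann, A.; Villard, G. Faster inversion and other black box matrix computations using efficient block projections. In *Proceedings of ISSAC 2007*; arXiv:cs/0701188.
17. Coppersmith, D. Solving homogeneous linear equations over GF(2) via block Wiedemann algorithm. *Math. Comp.* **1994**, *62*, 333–350.
18. Kaltofen, E. Analysis of Coppersmith's block Wiedemann algorithm for the parallel solution of sparse linear systems. *Math. Comp.* **1995**, *64*, 777–806.
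19. Brent, R.P.; Winograd, S.; Wolfe, P. Optimal iterative processes for root-finding. *Numer. Math.* **1973**, *20*, 327–341.
20. Valiant, L.G. Graph-theoretic arguments in low-level complexity. In *Mathematical Foundations of Computer Science 1977*; Springer: Berlin, Germany, 1977; pp. 162–176.
21. Schwartz, J.T. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM* **1980**, *27*, 701–717.
22. Morf, M. Doubling algorithms for Toeplitz and related equations. In *Proceedings of IEEE ICASSP 1980*; pp. 954–959.
23. Bitmead, R.R.; Anderson, B.D.O. Asymptotically fast solution of Toeplitz and related systems of linear equations. *Linear Algebra Appl.* **1980**, *34*, 103–116.
24. Pan, V.Y. *Structured Matrices and Polynomials: Unified Superfast Algorithms*; Birkhäuser: Boston, MA, USA, 2001.
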